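# ON POLYNOMIAL MULTIPLIERS IN DISJUNCTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Eremin's dual of a linear disjunctive program assigns a separate multiplier to each of infinitely many components. We ask what duality gap appears if the multiplier must be a polynomial of degree $r$ in the index of the component. Suppose that the index runs over a segment, the coefficients are analytic, the problem is feasible and no component system has a recession direction. Then the gap is $O(\log r/r)$, although the exact multipliers may have poles of any order. The logarithm is necessary: for every odd $d$ we give a problem in two variables with a pole of order $d$ and gap $(2d/\pi+o(1))\log r/r$. The upper bound follows from a Jackson-type theorem for systems of linear inequalities. It fails for $C^\infty$ coefficients and for nonlinear convex components. It also fails for a two-dimensional index, where the order $r^{-\alpha}$ occurs for every rational $\alpha\in(0,1)$.

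**Keywords:** Disjunctive programming, Lagrangian duality, polynomial decision rules, Jackson's theorem.

## 1. INTRODUCTION

We first fix the problem. Let $\Omega\subset\mathbf R^k$ be a compact box. To each $a\in\Omega$ assign an $m\times n$ matrix $A_a$, a vector $b_a$ and the component $M_a=\{x\ge0\mid A_ax\le b_a\}$. The linear disjunctive problem is

$$\sup\{(c,x)\mid x\in M_\cup\}\quad(=:g),\qquad M_\cup=\bigcup_{a\in\Omega}M_a .\tag{1.1}$$

From the Lagrangian $L_\cup(x,u)=(c,x)-\inf_a(u_a,A_ax-b_a)$, Eremin [8] derives the convex dual

$$\inf_{u}\Big\{\sup_{a}\,(b_a,u_a)\ \Big|\ A_a^Tu_a\ge c,\ u_a\ge0,\ a\in\Omega\Big\}.\tag{1.2}$$

For finitely many components, see Balas [2]. We assume throughout:

$$\left.\begin{array}{l}1)\ A_a\text{ and }b_a\text{ are continuous in }a,\\ 2)\ M_\cup\ne\emptyset,\\ 3)\ \text{for every }a,\ \ A_ax\le0\text{ and }x\ge0\text{ imply }x=0.\end{array}\right\}\tag{1.3}$$

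Condition 3) holds, for example, if the rows include upper bounds on the variables. Components may be empty, may lack Slater points and may vary discontinuously.

Under (1.3), problems (1.1) and (1.2) have the same value [8, Theorem 3.3]. But the unknown in (1.2) is an arbitrary function of $a$, and every optimal one may be unbounded. We ask how much is lost when this function has to be a polynomial.

**Definition 1.1.** Let $g_r$ be the infimum in (1.2) over those $u$ whose coordinates are polynomials in $a$ of degree at most $r$. The *gap of degree $r$* is $\Delta_r=g_r-g$.

For $k=1$ and polynomial data, $g_r$ is the value of a semidefinite program with blocks of size $O(r)$, by the Markov–Lukács description of polynomials nonnegative on a segment.

Convergence of such approximations is known. Bliman [4] proved that strictly solvable parameter-dependent matrix inequalities have polynomial solutions; see also [1] and the polynomial policies of [3]. Oishi [13] bounds the error in terms of a subdivision of the parameter set. The general scheme of Schlosser, Tacchi and Lazarev [14] derives rates in the degree from the regularity of optimal solutions, and ours need not even be integrable. Jiang and Luli [12] study when a one-parameter system of linear inequalities has an exact smooth solution. The standard argument, which cuts off the poles and then smooths, gives a rate $r^{-\alpha}$ whose exponent deteriorates with the order of the poles (Remark 4.1). We know of no earlier rate that is independent of this order.

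The paper contains:

1. a Jackson-type theorem for linear inequalities whose matrix is analytic in one parameter, and the resulting bound $\Delta_r=O(\log r/r)$ for $k=1$ and analytic data (Sections 2 and 3);
2. problems with $\Delta_r\sim(2d/\pi)\log r/r$, where the odd number $d$ is the order of the pole (Section 4);
3. examples showing that one parameter, analyticity and linearity are all needed (Section 5).

We write $I=[-1,1]$, $\delta_r=\log r/r$ and $\mathbf 1=[1,\dots,1]^T$. The norm of a vector is the maximum norm, and the norm of a function is the uniform norm. A real function is *analytic on $I$* if it extends holomorphically to a neighbourhood of $I$. The letter $C$ denotes positive constants independent of $r$.

## 2. POLYNOMIAL SOLUTIONS OF LINEAR INEQUALITIES

We use three classical results of Bernstein [6, Chapters 4 and 7].

**(B1)** A trigonometric polynomial $F$ of degree at most $N$ satisfies $\|F'\|\le N\|F\|$. Hence $|P'(0)|\le N\max_I|P|$ for an algebraic polynomial $P$ of degree at most $N$.

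**(B2)** Such a $P$ satisfies $|P(z)|\le e^{N|\operatorname{Im}\arcsin z|}\max_I|P|$ for all complex $z$.

**(B3)** Let $f$ be holomorphic, with $|f|\le\Gamma$, inside the ellipse with foci $\pm1$ and minor semi-axis $\sinh\beta$. Then some polynomial of degree at most $N$ is within $2\Gamma e^{-N\beta}/(e^\beta-1)$ of $f$ on $I$.

For odd $N$ put $S_N(t)=\sin(N\arcsin t)/(Nt)$. This is an even polynomial of degree $N-1$, and on $I$

$$S_N(0)=1,\qquad |S_N(t)|\le\min\Big\{1,\frac1{N|t|}\Big\},\qquad 1-S_N(t)^2\le5N^2t^2 .\tag{2.1}$$

For the last inequality, apply (B1) twice to $S_N(\sin\theta)^2$ and use $|\theta|\le\frac\pi2|\sin\theta|$ for $|\theta|\le\frac\pi2$.

**Theorem 2.1.** *Let $B(t)$ be a matrix with $p$ rows, analytic on $I$. There is a constant $C$, depending only on $B$, with the following property. Let $h:I\to\mathbf R^p$ be continuous, with modulus of continuity $\omega(h,\cdot)$, and let $B(t)y\le h(t)$ be solvable for each $t\in I$. Then for every $r\ge2$ there is a vector polynomial $y$ of degree at most $r$ such that*

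$$B(t)y(t)\le h(t)+C\big[\omega(h,\delta_r)+\delta_r\|h\|\big]\mathbf 1,\qquad t\in I.\tag{2.2}$$

We need a description of the cone $K_t=\{z\mid \exists y:\ B(t)y\le z\}$ of admissible right-hand sides. Let $\mathcal M$ be the field of quotients of functions analytic on $I$.

**Lemma 2.2.** *There is a finite set $T\subset I$ containing $\pm1$ with the following property. For each component $J$ of $I\setminus T$ there are finitely many vector functions $v_j,y_j$, with entries in $\mathcal M$ and no poles in $I\setminus T$, such that the $v_j$ are Lipschitz on $J$ and*

$$K_t\cap[-1,1]^p=\operatorname{conv}\{v_j(t)\},\qquad B(t)y_j(t)\le v_j(t),\qquad t\in J.$$

**Proof:** For fixed $t$ perform three computations. Fourier–Motzkin elimination describes $K_t$ by linear inequalities. Enumeration of square subsystems then gives the vertices $v_j$ of $K_t\cap[-1,1]^p$. Elimination and back substitution give a solution $y_j$ of $B(t)y\le v_j$.

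These computations form a finite tree of arithmetic operations and sign tests. As functions of $t$, all the quantities in the tree belong to $\mathcal M$. A nonzero element of $\mathcal M$ has finitely many zeros and poles in $I$. Let $T$ consist of $\pm1$ and all these points. On each $J$ the computation follows a single branch, which yields $v_j$ and $y_j$.

Finally, $v_j$ is bounded on $J$. So it has no pole on the closure of $J$, and it is Lipschitz there. ❑

**Proof of Theorem 2.1:** We may assume that $\|h\|=1$. We may also assume that $r$ is large, since $y=0$ serves for bounded $r$. Put $\eta=\omega(h,\delta_r)+\delta_r$. All constants below depend only on $B$.

1) *A localized polynomial.* Put $Q(t)=\prod_{\tau\in T}(t-\tau)$. Choose $d\ge1$ so that the functions $f_j=Q^dy_j$ are analytic on $I$ for all $j$ and $J$. Put $D=d|T|$.

Let $\ell$ be the least integer with $4^{-\ell}\le r^{-D-2}$. Let $N$ be the largest odd integer with $4\ell N(D+1)\le r$, and put $\delta=6/N$. For large $r$ we have $1/r\le\delta\le\min\{1,C\delta_r\}$.

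The polynomial $\kappa(t)=S_N(t/3)^{2\ell}$ has degree less than $2\ell N$. By (2.1), on $[-3,3]$,

$$0\le\kappa\le1,\qquad 1-\kappa(t)\le r^2t^2,\qquad \kappa(t)\le r^{-D-2}\ \text{ if }|t|\ge\delta.\tag{2.3}$$

In particular, $Z:=\int_{-3}^3\kappa\ge1/(2r)$ and $(1-\kappa(t))/|t|\le r$.

2) *Removal of the poles.* By (B3) there are polynomials $\tilde f_j$ of degree at most $r/2$ with $\|f_j-\tilde f_j\|\le C\rho^r$, for some fixed $\rho<1$. Put

$$\tilde y_j(t)=\tilde f_j(t)\prod_{\tau\in T}\Big(\frac{1-\kappa(t-\tau)}{t-\tau}\Big)^d .$$

This is a polynomial of degree at most $r-2\ell N$, and $\|\tilde y_j\|\le Cr^D$. If $t\in I$ and $\operatorname{dist}(t,T)\ge\delta$, then $|Q(t)|^{-d}\le r^D$, and (2.3) gives

$$\|\tilde y_j(t)-y_j(t)\|\le Cr^D(\rho^r+r^{-D-2})\le C/r.\tag{2.4}$$

3) *Local solutions.* For every $s\in I$ we construct a polynomial $Y_s$ of degree at most $r-2\ell N$ such that

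$$\|Y_s\|\le Cr^D,\qquad B(t)Y_s(t)\le h(t)+C\eta\mathbf 1\quad\text{for }t\in I,\ |t-s|\le2\delta.\tag{2.5}$$

Suppose first that $|s-\tau|\le3\delta$ for some $\tau\in T$. By Hoffman's bound [9] for the fixed matrix $B(\tau)$, the system $B(\tau)y\le h(\tau)$ has a solution of norm at most $C$. Take this constant vector as $Y_s$. Then (2.5) holds, because $B$ is Lipschitz and $\omega(h,5\delta)\le C\omega(h,\delta_r)$.

Otherwise $[s-2\delta,s+2\delta]$ lies in one interval $J$, at distance at least $\delta$ from $T$. Write $h(s)=\sum\mu_jv_j(s)$ as a convex combination and put $Y_s=\sum\mu_j\tilde y_j$. By (2.4) and Lemma 2.2, for $|t-s|\le2\delta$,

$$B(t)Y_s(t)\le\sum\mu_jv_j(t)+\frac Cr\mathbf 1\le h(s)+C\delta\mathbf 1\le h(t)+C\eta\mathbf 1 .$$

4) *Gluing.* Divide $[-2,2]$ into segments $\Lambda_i$ of length at most $\delta$. Let $s_i$ be the point of $I$ nearest to the midpoint of $\Lambda_i$. Put

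$$\chi_i(t)=\frac1Z\int_{\Lambda_i}\kappa(t-s)\,ds,\qquad y=\sum_i\chi_iY_{s_i}.$$

Then $\chi_i\ge0$ and $\deg y\le r$. Fix $t\in I$. If $|t-s_i|>2\delta$, then $\operatorname{dist}(t,\Lambda_i)\ge\delta$. Hence (2.3) gives

$$0\le1-\sum_i\chi_i(t)\le4r^{-D-1},\qquad \sum_{i:\,|t-s_i|>2\delta}\chi_i(t)\le8r^{-D-1}.$$

Use the second inequality in (2.5) when $|t-s_i|\le2\delta$, and the first one for the other indices. At the point $t$ we obtain

$$By-h=\sum_i\chi_i\,(BY_{s_i}-h)-\Big(1-\sum_i\chi_i\Big)h\le\Big(C\eta+\frac Cr\Big)\mathbf 1 .$$

This proves (2.2). ❑

**Remark 2.1.** Solving a one-parameter linear program over a field of functions, as in Lemma 2.2, goes back to Jeroslow [11]; see also [5] and [12, Section 2]. Localized polynomials such as $\kappa$ are classical [6, 10]. The point of their combination here is that the orders of the poles affect only the constant in $\ell=O(\log r)$.

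**Remark 2.2.** The theorem applies to two-stage robust problems with uncertain recourse,

$$\min\{(c,z)\mid\forall t\in I\ \exists y:\ B(t)y\le h(t)-E(t)z\},$$

with $B$ analytic and $h,E$ Lipschitz. Suppose that an optimal $\bar z$ exists, and that some $z^0$ and some polynomial $y^0$ satisfy all inequalities strictly. Apply (2.2) to $h-E\bar z$ and mix the result with $(z^0,y^0)$, giving the latter the weight $C\delta_r$. Thus decision rules of degree $r$ lose $O(\log r/r)$ in value.

## 3. DUALITY WITH POLYNOMIAL MULTIPLIERS

An optimal multiplier in (1.2) is a pointwise solution of

$$-u\le0,\qquad -A_a^Tu\le-c,\qquad (b_a,u)\le g.\tag{3.1}$$

Write this system as $B(a)u\le h$. The matrix $B$ does not depend on $c$, and the vector $h$ does not depend on $a$.

**Lemma 3.1.** *Let (1.3) hold. Then $M_\cup$ is compact and (3.1) is solvable for each $a$. There are $r_0\ge2$ and $C$, independent of $c$, with the following property. If $r\ge r_0$, $\varepsilon\ge0$, and a polynomial $u$ of degree at most $r$ satisfies $Bu\le h+\varepsilon\mathbf 1$ on $\Omega$, then $0\le\Delta_r\le C\varepsilon$.*

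**Proof:** By condition 3) and the theorem of the alternative, for each $a$ there is $w>0$ with $A_a^Tw>0$. The same vector serves near $a$. As in [4], a partition of unity, the Weierstrass theorem and rescaling give a polynomial $w_a$ with

$$w_a\ge\mathbf 1,\qquad A_a^Tw_a\ge\mathbf 1,\qquad a\in\Omega .$$

Take $r_0\ge\max\{2,\deg w\}$. For $x\in M_a$ we have $(\mathbf 1,x)\le(b_a,w_a)$, so $M_\cup$ is bounded. It is closed because $\Omega$ is compact.

The dual of each component problem is feasible. Its value is $-\infty$ if $M_a=\emptyset$, and otherwise it is attained and at most $g$. So (3.1) is solvable.

Finally, $u+\varepsilon w$ is feasible in (1.2), with value at most $g+C\varepsilon$. Weak duality gives $\Delta_r\ge0$. ❑

**Theorem 3.2.** *Let $\Omega=I$, let $A_t,b_t$ be analytic on $I$, and let (1.3) hold. There are $r_0$ and $C$, depending only on $A$ and $b$, such that for all $c$ and all $r\ge r_0$,*

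$$0\le\Delta_r\le C\|c\|\,\frac{\log r}{r}.$$

**Proof:** In (3.1) we have $\omega(h,\cdot)=0$. Also $\|h\|\le C\|c\|$, since $M_\cup$ is bounded. Apply Theorem 2.1 and Lemma 3.1. ❑

**Remark 3.1.** Since the estimate is uniform in $c$, it has a geometric form. The inequalities $(c,x)\le g_r(c)$, $c\in\mathbf R^n$, define a convex set that contains $\operatorname{conv}M_\cup$ and lies within Hausdorff distance $O(\log r/r)$ of it.

For comparison we record the standard smoothing argument, which works for any $k$.

**Lemma 3.3.** *Let (1.3) hold with Lipschitz data, and let $\varepsilon\ge0$. Suppose that for every $a$ the system $B(a)u\le h+\varepsilon\mathbf 1$ has a solution of norm at most $R$. Then $\Delta_r\le C(\varepsilon+R/r)$ for $r\ge\max\{r_0,k\}$, with $C$ independent of $\varepsilon$ and $R$.*

**Proof:** Jackson's kernel [6] is an even trigonometric polynomial $J_N\ge0$ of degree at most $N$, with $\int_{-\pi}^\pi J_N=1$ and $\int_{-\pi}^\pi|\theta|J_N\le C/N$. Divide $[0,\pi]$ into $N$ equal arcs $E_i$, choose $a_i\in\cos E_i$, and put

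$$\chi_i(\cos\theta)=\int_{E_i\cup(-E_i)}J_N(\theta-\varphi)\,d\varphi .$$

Take $N=\lfloor r/k\rfloor$ and form products over the $k$ rescaled coordinates. We obtain points $a_i\in\Omega$ and polynomials $\chi_i$ of degree at most $r$ such that, on $\Omega$,

$$\chi_i\ge0,\qquad \sum\chi_i=1,\qquad\sum\chi_i(a)\|a-a_i\|\le C/r .$$

If $u_i$ is the given solution at $a_i$, then $u=\sum\chi_iu_i$ satisfies $Bu\le h+(\varepsilon+CR/r)\mathbf 1$. Apply Lemma 3.1. ❑

In particular, for Lipschitz data, $\Delta_r=O(1/r)$ whenever (1.2) has a bounded optimal solution.

## 4. NECESSITY OF THE LOGARITHM

Let $d\ge1$ be odd and $\Omega=I$. Consider the maximization of $x_1$ over the union of the components

$$x_1\le1+t,\qquad x_2\le1,\qquad t^dx_1+tx_2\le t^d,\qquad x\ge0 .\tag{4.1}$$

The component contains $[0,0]$ for $t\ge0$ and $[0,1]$ for $t\le0$. Conditions (1.3) hold, and $g=1$. For $d=1$ the data are affine in $t$.

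**Theorem 4.1.** *For problem (4.1),*

$$\lim_{r\to\infty}\frac{r\Delta_r}{\log r}=\frac{2d}{\pi}.$$

**Proof:** Put $w=t^du_3$. A multiplier $u(t)\ge0$ is feasible in (1.2) with value at most $1+\varepsilon$ exactly when, on $I$,

$$u_1+w\ge1,\qquad u_2+tu_3\ge0,\qquad (1+t)u_1+u_2+w\le1+\varepsilon .\tag{4.2}$$

1) *Consequences of feasibility.* From $u\ge0$ and $u_1\ge1-w$ we get

$$0\le w\le1+\varepsilon,\qquad t(1-w)\le\varepsilon\qquad(0\le t\le1).\tag{4.3}$$

For $t<0$ we have $w\le0$, $u_1\ge1+|w|$ and $u_2\ge|w||t|^{1-d}$. The last inequality of (4.2) then gives $|w|(|t|^{1-d}-|t|)\le\varepsilon+|t|$. Since $1-|t|^d\ge1+t$,

$$(1+t)|w|\le(\varepsilon+|t|)\,|t|^{d-1}\qquad(-1\le t\le0).\tag{4.4}$$

2) *The lower bound.* For each large $r$ take a solution of (4.2) of degree at most $r$ with $\varepsilon=\Delta_r+1/r$. By Theorem 3.2, $\varepsilon=O(\delta_r)$. The polynomial $W=(1+t)w/4$ has degree at most $r+d+1$, and $|W|\le1$ on $I$. Consider the subharmonic functions

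$$v_r(z)=\frac{\log|W(\delta_rz)|}{\log r}.$$

Use (B2), the expansion $\arcsin\zeta=\zeta+O(\zeta^3)$, and (4.4). For each fixed $R$, uniformly in $|z|\le R$,

$$v_r(z)\le|\operatorname{Im}z|+o(1),\qquad v_r(z)\le-d+o(1)\ \text{ for real }z\le0 .\tag{4.5}$$

Put $K=2d/\pi$. Let $G$ be the complex plane slit along $(-\infty,0]$ and $[K,\infty)$. With the principal square root, the function

$$H(z)=-d+\operatorname{Re}\int_0^z\sqrt{\frac{K-\zeta}{\zeta}}\,d\zeta$$

is harmonic in $G$, satisfies $H(\bar z)=H(z)$ and extends continuously to the plane. The integrand is purely imaginary on the slits, and its integral over $[0,K]$ is $\pi K/2=d$. Hence $H=-d$ on the left slit, $H=0$ on the right slit, and $H<0$ on $(0,K)$.

At infinity in the upper half-plane the integrand is $-i+iK/(2\zeta)+O(\zeta^{-2})$. Therefore $H(z)\ge|\operatorname{Im}z|-C_0$ everywhere, for some $C_0>0$.

On $G$ we have $\operatorname{Re}z^{1/3}\ge|z|^{1/3}/2$. By (4.5), the subharmonic function

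$$v_r-H-2C_0R^{-1/3}\operatorname{Re}z^{1/3}$$

is at most $o(1)$ on the boundary of $G\cap\{|z|<R\}$, and hence inside. Let $r\to\infty$ and then $R\to\infty$. For each $z\in(0,K)$ we obtain $\limsup v_r(z)\le H(z)<0$, so $w(\delta_rz)\to0$.

Now (4.3) at $t=\delta_rz$ gives $\varepsilon\ge(z-o(1))\delta_r$. Letting $z\uparrow K$, we get $\liminf\Delta_r/\delta_r\ge K$.

3) *An almost one-sided density.* Fix $\sigma\in(0,1)$, $\theta\in(\sigma\pi,\pi)$ and an integer $\nu\ge1$. Constants may now depend on these numbers. Put $\lambda=d\log r/(2\pi\sigma)$ and

$$\varphi(\xi)=(1-\xi^2)^\nu\Big(\frac{1-\xi}{1+\xi}\Big)^{i\lambda},\qquad f(\tau)=\int_{-1}^1\varphi(\xi)e^{i\tau\xi}\,d\xi .$$

Then $\varphi'=-2(\nu\xi+i\lambda)\varphi/(1-\xi^2)$, and integration by parts gives $\tau f(\tau)=i\int_{-1}^1\varphi'e^{i\tau\xi}d\xi$. By Plancherel's theorem, $E=\int_{\mathbf R}|f|^2$ does not depend on $r$, and

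$$\frac1E\int_{\mathbf R}\tau^2|f|^2\,d\tau\le4\gamma_\nu^2(\lambda^2+\nu^2),\qquad \gamma_\nu^2=\frac{\int_I(1-\xi^2)^{2\nu-2}d\xi}{\int_I(1-\xi^2)^{2\nu}d\xi}=\frac{16\nu^2-1}{16\nu^2-8\nu}.$$

For $\tau\le0$, move the path in the integrals for $f$ and $\tau f$ to the circular arc from $-1$ to $1$ on which $\arg\frac{1-\xi}{1+\xi}=\theta$. This arc lies in the lower half-plane. The integrands are holomorphic and bounded between it and $I$, so the move is legitimate. On the arc,

$$|e^{i\tau\xi}|\le1,\qquad|\varphi|+|\varphi'|\le C\lambda e^{-\theta\lambda}.$$

Hence $(1+|\tau|)|f(\tau)|\le C\lambda e^{-\theta\lambda}$ for $\tau\le0$.

Define the probability density $P(t)=\frac{\sigma r}{2E}|f(\sigma rt/2)|^2$ on $\mathbf R$. The last estimate with $\theta>\sigma\pi$, and the second moment with the Cauchy–Schwarz inequality, give

$$\int_{-\infty}^0P=o(r^{-d}),\qquad \mu:=\int_{\mathbf R}|t|P\,dt\le\Big(\frac{2d\gamma_\nu}{\pi\sigma^2}+o(1)\Big)\delta_r .\tag{4.6}$$

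4) *The upper bound.* The density extends to an entire function with $|P(z)|\le Cre^{\sigma r|\operatorname{Im}z|}$. Choose $\beta>0$ with $\sigma\sinh\beta<\beta$, and choose an odd $N\sim r/\sqrt{\log r}$. By (B3), some polynomial $\tilde P$ of degree less than $r-dN$ approximates $P$ on $I$ with exponentially small error. After adding this error to $\tilde P$, we may assume that $\tilde P\ge0$ on $I$.

Put $\Phi(t)=\int_0^t\tilde P$. By (4.6) and the inequality $t\int_t^\infty P\le\mu$, for large $r$,

$$-r^{-d}\le\Phi\le0\ \text{ on }[-1,0];\qquad 0\le\Phi\le1+\frac1r,\quad t(1-\Phi)\le\mu+\frac1r\ \text{ on }[0,1].$$

Define

$$w=\Phi\cdot(1-S_N^2)^{(d-1)/2},\qquad u_1=1+\frac1r-w,\qquad u_2=\frac1r,\qquad u_3=\frac w{t^d}.$$

The $u_i$ are polynomials of degree at most $r$, nonnegative on $I$. The first inequality of (4.2) is clear. The second is clear for $t\ge0$. For $t<0$ it follows from (2.1):

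$$-tu_3\le r^{-d}(5N^2)^{(d-1)/2}\le1/r .$$

The left side of the third inequality equals $1+t(1-w)+(2+t)/r$. For $t\le0$ we have $t(1-w)\le0$. For $t\ge0$,

$$t(1-w)\le t(1-\Phi)+d\,tS_N^2\le\mu+\frac1r+\frac dN .$$

Thus $\Delta_r\le\mu+4/r+d/N=\mu+o(\delta_r)$. By (4.6), $\limsup\Delta_r/\delta_r\le2d\gamma_\nu/(\pi\sigma^2)$. Letting $\sigma\to1$ and $\nu\to\infty$ completes the proof. ❑

**Remark 4.1.** By (4.3), every optimal multiplier has $u_3=t^{-d}$ for $t>0$, and accuracy $\varepsilon$ requires multipliers of size at least $\varepsilon^{-d}/C$. So Lemma 3.3 gives at best $r^{-1/(d+1)}$ for this problem. Theorem 4.1 and Lemma 3.1 also show that $\delta_r$ cannot be replaced by $o(\delta_r)$ in Theorem 2.1, even for affine $B$ and constant $h$.

**Remark 4.2.** Extremal functions of slit domains are a standard tool for sharp constants. The closest instance known to us is the approximation of $\operatorname{sgn}x$ by Eremenko and Yuditskii [7]. The integral $f$ is, up to a power of $\tau$ and normalization, the classical representation of a regular Coulomb wave function.

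## 5. LIMITS OF THE ESTIMATE

Lemma 2.2 uses the fact that a bounded meromorphic function on a segment is Lipschitz. For two variables this is false, and so is Theorem 3.2.

**Theorem 5.1.**

1. *For any $k$, every problem with polynomial data satisfying (1.3) has $\Delta_r=O(r^{-\alpha})$ for some $\alpha>0$.*
2. *For every rational $\alpha\in(0,1)$ there is such a problem, with $k=2$, $n=3$ and nonempty components, for which $C^{-1}r^{-\alpha}\le\Delta_r\le Cr^{-\alpha}$ for large $r$.*
3. *For every $n\ge4$ there is such a problem, with $k=2$, affine data and nonempty components, for which $\Delta_r\ge C^{-1}r^{-1/(n-2)}$.*

**Proof:** 1) Put

$$\psi(R)=\max_a\min_{\|u\|\le R}\|(B(a)u-h)^+\| .$$

This function is semialgebraic, and it tends to zero by Lemma 3.1 and Dini's theorem. Hence $\psi(R)=O(R^{-\beta})$ for some $\beta>0$. Apply Lemma 3.3 with $R=r^{1/(1+\beta)}$.

2) Write $\alpha=p/(p+q)$ with positive integers $p,q$. Let $a=[s,t]\in[0,1]\times I$, and maximize $x_1$ over the components

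$$x_1\le s^p,\quad s^qx_1-tx_2+tx_3\le0,\quad x_2+x_3\le1,\quad t^2x_1\le0,\quad x\ge0 .\tag{5.1}$$

Every component contains the origin and forces $x_1=0$, so $g=0$. A multiplier $u\ge0$ is feasible with value at most $\varepsilon$ exactly when

$$u_1+s^qu_2+t^2u_4\ge1,\qquad u_3\ge|t|u_2,\qquad s^pu_1+u_3\le\varepsilon .\tag{5.2}$$

Let $\deg u\le r$ and $0<\varepsilon\le1/2$. Since $|tu_2|\le\varepsilon$, (B1) gives

$$u_2(s,0)\le(r+1)\varepsilon.\tag{5.3}$$

At $s=(2\varepsilon)^{1/p}$ and $t=0$ we have $u_1\le1/2$, and hence $s^qu_2\ge1/2$. With (5.3) this gives $(r+1)s^{p+q}\ge1$, that is, $\varepsilon\ge\frac12(r+1)^{-\alpha}$.

Conversely, let $N$ be the largest odd integer not exceeding $r/2$, and put $\ell=\lfloor N^{1/(p+q)}\rfloor$. For large $r$ we have $\ell\ge2$. With $F=S_N(t)^2$, take

$$u_1=4(1-s)^\ell,\quad u_2=\ell^qF,\quad u_3=\Big(\frac1N+Nt^2\Big)u_2,\quad u_4=\frac{1-F}{t^2}.$$

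These are polynomials of degree at most $r$, nonnegative on $\Omega$. If $s\le1/\ell$, then $u_1\ge1$. If $s\ge1/\ell$, then $s^qu_2+t^2u_4\ge1$. The second inequality of (5.2) is clear. By (2.1),

$$s^pu_1+u_3\le4s^pe^{-\ell s}+2\ell^q/N\le C\ell^{-p}\le Cr^{-\alpha}.$$

3) Take $p=1$ and $q=n-3$ in (5.1). Replace the fourth row by the two rows $\pm tx_1\le0$. Introduce variables $z_1,\dots,z_q\ge0$, write $z_0$ for $x_1$, and replace the second row by

$$sz_{j-1}\le z_j,\quad z_j\le1\quad(1\le j\le q),\qquad z_q-tx_2+tx_3\le0 .$$

Again every component contains the origin, and $g=0$. Denote the multipliers of these rows by $\xi_j$, $\zeta_j$ and $u_2$. Consider a feasible multiplier of degree at most $r$ and value at most $\varepsilon\in(0,1/4]$. Then (5.3) still holds, and

$$\xi_j\le s\xi_{j+1}+\zeta_j\ \ (j<q),\qquad\xi_q\le u_2+\zeta_q,\qquad su_1+\sum\zeta_j\le\varepsilon .$$

At $s=2\varepsilon$ and $t=0$, the column of $x_1$ gives

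$$1\le u_1+s\xi_1\le\tfrac12+(2\varepsilon)^q(r+1)\varepsilon+\varepsilon .$$

Hence $(2\varepsilon)^{q+1}\ge1/(2r+2)$. ❑

**Remark 5.1.** Analyticity cannot be replaced by infinite differentiability. Take $d=1$ in (4.1) and multiply the third row by $\phi(t)=\exp(-e^{1/|t|})$, with $\phi(0)=0$. The components do not change, and (4.3) holds for $w=t\phi u_3$. Let $0<\varepsilon\le1/2$. Then $u_3\le C$ on $[1/2,1]$, so $u_3\le C6^r$ on $[0,1]$ by (B2). Therefore

$$1/2\le w(2\varepsilon)\le C6^r\phi(2\varepsilon),$$

which gives $\Delta_r\ge1/(C\log r)$.

**Remark 5.2.** Linearity of the components cannot be replaced by convexity. Maximize $x_1$ over the union, for $t\in I$, of the sets $\{x\ge0\mid F_t(x)\le0\}$, where $q\ge2$ is an integer and

$$F_t(x)=[\,x_1^q-tx_2+tx_3,\ \ x_2+x_3-1,\ \ t^2x_1\,].$$

The optimal value is $0$. Suppose that $u\ge0$ has degree at most $r$, and that Eremin's Lagrangian $x_1-\inf_t(u(t),F_t(x))$ is at most $\varepsilon>0$ for all $x\ge0$. The points $x=[0,1,0]$ and $x=[0,0,1]$ give $|tu_1|\le\varepsilon$, so $u_1(0)\le(r+1)\varepsilon$ by (B1). The point $x=[2\varepsilon,1,0]$ with $t=0$ gives $u_1(0)(2\varepsilon)^q\ge\varepsilon$. Hence $\varepsilon\ge\frac12(r+1)^{-1/q}$.

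**Remark 5.3.** Theorems 3.2 and 4.1 determine the worst order of the gap for analytic one-parameter problems satisfying (1.3). We do not determine which individual problems attain it. By Lemma 3.3, it is necessary that every optimal multiplier be unbounded.
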